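# Recovering a Fixed $k$-Sparse Signal from Nearly $k$ Measurements by $l_p$ Norm Minimization with Small $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear measurements $l_p$ norm minimization needs to recover a $k$-sparse signal when the measurement matrix may be designed freely. For every fixed $p>0$ below an absolute constant and all large $k$, we construct a random matrix with $(1+p\ln\frac1p+O(p\ln\ln\frac1p))k$ rows, whatever the ambient dimension $n$. Each fixed $k$-sparse signal is then, with high probability, the unique solution of both the $l_0$ and the $l_p$ problem, and nonnegativity constraints may be added if the signal is nonnegative. Conversely, for fixed $p\in(0,1)$ and large $k$ and $n/k$, every design needs $(1+p-o(1))k$ rows, or $(1+\frac{p}{2+3p}-o(1))k$ rows under nonnegativity constraints. For small $p$, the optimal excess over $k$ is thus determined up to a factor $O(\ln\frac1p)$. The results concern global minimizers and exact data.

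**Key words.** $l_p$ norm minimization, sparse nonnegative recovery, tree measurement matrix, sample number

**AMS subject classifications.** 94A12, 90C26, 60B20

## 1 Introduction

Let $x\in\mathbb R^n$ be $k$-sparse, and suppose that $b=Ax$ is observed, where $A\in\mathbb R^{m\times n}$. For $0<p\le1$ consider

$$(P_p)\quad \min\ \|z\|_p\ \ \text{s.t.}\ Az=b,\qquad\qquad (L_p)\quad \min\ \|z\|_p\ \ \text{s.t.}\ Az=b,\ z\ge0 .$$

Problems $(P_0)$ and $(L_0)$ minimize the number of nonzero entries instead. Luo, Qin, Kong and Xiu [9] asked how $A$ should be designed

1. so that $(L_0)$ and $(L_p)$ have the same solution, and
2. so that the sample number $m$ falls below the known value $2k$, towards $k$.

Using least element theory, they proved the equivalence for generalized $Z$-matrices and $b\ge0$, where $m=k$ is allowed. However, the last $n-m$ columns of such a matrix are nonpositive, so the least element is supported on the first $m$ coordinates. Their theorem therefore leaves the question open for a signal whose support is unknown.

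For unknown supports, Donoho and Tanner [5] showed by means of neighborly polytopes that $2k$ rows suffice for $(L_1)$. With $2k+1$ rows the feasible set can be made a singleton, so that every $(L_p)$ succeeds; see [13, 15] for the optimality and robustness of this approach. Without sign constraints, Chartrand and Staneva [2] proved that $C_1(p)k+pC_2(p)k\ln(n/k)$ Gaussian rows suffice. Foucart, Pajor, Rauhut and Ullrich [6] showed that order $pk\ln(n/k)$ is necessary if one matrix must serve all $k$-sparse signals. Wang, Xu and Tang [14] studied Gaussian thresholds for a fixed support and sign pattern.

Sample numbers close to $k$ are known in other senses. For a fixed signal, $k+1$ generic rows suffice for $(P_0)$ [1]. The $l_0$ and $l_p$ problems become equivalent for small $p$ [7, 11], but how small depends on the instance. Spatially coupled matrices with message passing reach $k+o(n)$ rows for signals with independent entries of known distribution [4]. To our knowledge, no fixed $p>0$ was known for which $(L_p)$ or $(P_p)$ succeeds with $ck$ rows, $c<2$, when $n/k$ is unbounded.

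In this paper we show that such exponents exist for every $c>1$, and we nearly determine how small they must be. For fixed $p\le p_0$ and large $k$, Theorem 3.1 recovers any fixed $k$-sparse signal, with high probability, from

$$\Big(1+p\ln\tfrac1p+O\big(p\ln\ln\tfrac1p\big)\Big)k$$

random measurements. Nothing is assumed about $n$, the support, or the signs and sizes of the entries. Theorem 3.6 gives lower bounds that hold for all matrices. For fixed $p\in(0,1)$ and large $k$ and $n/k$, problem $(P_p)$ needs $(1+p-o(1))k$ rows and problem $(L_p)$ needs $(1+\frac p{2+3p}-o(1))k$ rows.

Our matrix hashes the coordinates to the leaves of a forest and applies a Gaussian matrix to weighted subtree sums. Sketches of such sums were used by Indyk and Price [8] for approximate recovery in the earth mover distance. Here the weights decay at the rate $e^{-1/p}$. This is slow enough to prevent a competing vector from profitably merging two entries of $x$. It is also fast enough that, at any one scale, each entry has only boundedly many places to move to within its tree. The lower bounds exploit the same merging effect.

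Section 2 introduces the matrix and proves a covering estimate. Section 3 contains the upper and lower bounds on the sample number. Section 4 applies them to the choice of $p$ under a given sampling budget.

## 2 Tree Measurement Matrix

In this section, $p\le p_0$ for a sufficiently small absolute constant $p_0$, and $k$ is sufficiently large in terms of $p$. The letter $C$ denotes absolute constants that may change from line to line. Put

$$L=\lceil 1/p\rceil,\qquad \delta=e^{-1/p},\qquad \lambda=1-\frac1{\ln L},\qquad \theta=L(\ln L)\,e^{-\lambda/p}.$$

Then $\delta\le\theta$, so $\theta^p\ge1/e$. Also $\theta\to0$ as $p\to0$.

Take a forest of $Lk$ complete $64$-ary trees of depth $J=\lceil\ln k\rceil$. The depth of a node $v$ is $|v|$, and roots have depth $0$. For a vector $Z$ indexed by the leaves, let $Z_v$ be the sum of its entries below $v$. Define an injective linear map $W$ by

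$$(WZ)_v=\delta^{|v|}Z_v\qquad\text{for every node }v.$$

**Definition 2.1** *Assign each index $i\in\{1,\dots,n\}$ to an independent uniformly random leaf, and let $\Pi z$ list, for each leaf, the sum of the entries of $z$ assigned to it. Let $G$ be a standard Gaussian matrix with $m-1$ rows and one column per node, and let $g\in\mathbb R^n$ be a standard Gaussian vector, with $\Pi,G,g$ independent. The tree measurement matrix is*

$$A=\begin{bmatrix}GW\Pi\\ g^\top\end{bmatrix}\in\mathbb R^{m\times n}.$$

Fix a $k$-sparse $x$ and put $X=\Pi x$. A node is *occupied* if an index of $\operatorname{supp}x$ is assigned to a leaf below it. An internal node is *branching* if it has at least two occupied children, and *plain* otherwise. Let $\mathcal B$ be the set of all children of branching nodes.

**Lemma 2.2** *With probability at least $1-C/(pk)$, the indices of $\operatorname{supp}x$ are assigned to distinct leaves and*

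$$\sum_{v\in\mathcal B}e^{2|v|}\le Cpk. \tag{2.1}$$

**Proof.** Two indices have the same ancestor at depth $j$ with probability $(Lk\,64^j)^{-1}$. Hence the leaves are distinct with probability at least $1-1/k$.

For a pair $\{i,i'\}\subseteq\operatorname{supp}x$, let $Y_{ii'}$ be the sum of $e^{2|u|}$ over their common ancestors $u$. Since $e^4<64$, both $\mathbb EY_{ii'}$ and $\mathbb EY_{ii'}^2$ are at most $C/(Lk)$. The law of $Y_{ii'}$ given the leaf of $i$ does not depend on that leaf, so these variables are pairwise independent. Their sum thus has mean and variance at most $Ck/L$. The left side of (2.1) is at most $64e^2$ times this sum, and Chebyshev's inequality finishes the proof. □

For the rest of the section, fix an assignment with these two properties. Let $Z\ne X$ be a leaf vector with $\|Z\|_p\le\|X\|_p$. Multiply $X$ and $Z$ by a common power of two so that

$$y:=W(Z-X)\quad\text{satisfies}\quad \tfrac12\sqrt k<\|y\|_2\le\sqrt k .$$

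We use the following notation.

- For each plain node $u$, let $u^*$ be a child $v$ with the largest $|Z_v|$. The other children $v$ are *light*, and for them we put $t_v=\delta^{|v|}Z_v$.
- If the plain node $u$ is occupied, let $u^\circ$ be its occupied child and put $w_u=\delta^{|u|+1}X_u$. We say that $u$ *moves* if $u^*\ne u^\circ$.
- $\mathbf e_v$ is the unit vector of the node $v$, and $\psi(t)=\min\{|t|,1\}^p$.

For a plain node $u$ we have $\delta^{|u|+1}Z_u=\delta y_u+\delta^{|u|+1}X_u$. So the restriction of $y$ to the children of $u$ equals

$$\delta y_u\mathbf e_{u^*}+w_u(\mathbf e_{u^*}-\mathbf e_{u^\circ})+\sum_{v\text{ light child of }u}t_v(\mathbf e_v-\mathbf e_{u^*}), \tag{2.2}$$

where the middle term is present only if $u$ moves.

**Lemma 2.3** *We have $\sum_{v\ \mathrm{light}}t_v^2\le k$, $\ \sum_{u\ \mathrm{moves}}w_u^2\le2k$, and*

$$\sum_{v\ \mathrm{root}}\psi(Z_v)+(1-p)\sum_{v\ \mathrm{light}}e^{|v|}|t_v|^p\le(1+Cp)k. \tag{2.3}$$

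**Proof.** An unoccupied light node has $t_v=y_v$. If $u$ moves, then $u^*$ is unoccupied, so $|t_{u^\circ}|\le|y_{u^*}|$ and

$$|w_u|=|t_{u^\circ}-y_{u^\circ}|\le|y_{u^*}|+|y_{u^\circ}|.$$

This gives the first two bounds.

For an internal node $u$, let $\sigma_u(Z)=\sum_{v\text{ child of }u}|Z_v|^p-|Z_u|^p$. By telescoping,

$$\|Z\|_p^p=\sum_{v\text{ root}}|Z_v|^p+\sum_u\sigma_u(Z),$$

and likewise for $X$. We compare the two sums term by term.

If $u$ is plain, then $\sigma_u(X)=0$. Concavity and the choice of $u^*$ give $|Z_u|^p\le|Z_{u^*}|^p+p\sum|Z_v|^p$, where the sum is over the light children. Hence $\sigma_u(Z)\ge(1-p)\sum e^{|v|}|t_v|^p$.

If $u$ is branching, subadditivity of $|\cdot|^p$ gives $|\sigma_u(Z)-\sigma_u(X)|\le2\sum e^{|v|}|y_v|^p$, where the sum is over all children. By $|t|^p\le1+p|t|$, the Cauchy–Schwarz inequality and (2.1), the total over all branching nodes is at most $Cpk$.

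At an unoccupied root, $|Z_v|^p-|X_v|^p\ge\psi(Z_v)$. At an occupied root, $|X_v|^p\le\max\{|Z_v|,1\}^p+p|y_v|$, and so

$$|Z_v|^p-|X_v|^p\ge\psi(Z_v)-1-p|y_v| .$$

There are at most $k$ occupied roots, and the sum of their $|y_v|$ is at most $k$. Adding these estimates and using $\|Z\|_p\le\|X\|_p$ yields (2.3). □

For a bounded set $E$, let $\omega(E)=\mathbb E\sup_{f\in E}\langle\xi,f\rangle$ be its Gaussian width, where $\xi$ is a standard Gaussian vector. In the next statement, note that $\lambda k/p$ is only slightly larger than $k\ln(1/\theta)$. At precision $\theta$, the set of competitors thus behaves like a set of dimension close to $k$.

**Proposition 2.4** *There are at most $k^2$ pairs $(Q,E)$ of sets of node vectors, depending on $x$ and $\Pi$ but not on $Z$, such that*

$$|Q|\le e^{\lambda k/p+Ck},\qquad \sup_{f\in E}\|f\|_2\le\sqrt k,\qquad \omega(E)\le Ck\sqrt{\ln L},$$

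*and every $y$ as above lies in $Q+C\theta E$ for one of these pairs.*

**Proof.** In Steps 1–3 the power of two used for scaling is fixed.

*Step 1: the set $E$.* The occupied plain nodes split into maximal chains $u,u^\circ,u^{\circ\circ},\dots$. Each chain starts at an occupied root or in $\mathcal B$, so there are at most $Ck$ chains. Along a chain, $w_u$ is multiplied by $\delta$ at each step. Mark the first node of each chain with $|w_u|\le1$, or its last node if there is none. If $u$ is at distance $d$ from the mark of its chain, then

$$|w_u|\le\delta^d\ \text{ when }|w_u|\le1,\qquad\quad d\le|w_u|\ \text{ when }|w_u|>1. \tag{2.4}$$

Let $d_v\le|v|$ be the distance in the forest from $v$ to the nearest root or marked node. Define

$$\|f\|_*=\sum_v(1+d_v)|f_v|,\qquad E=\{f:\ \|f\|_2\le\sqrt k,\ \|f\|_*\le k\}.$$

At most $CLk\,65^d$ nodes have $d_v=d$. Put $s=\sqrt{2\ln L}$, and recall that $\mathbb E(|\xi_v|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Splitting $|\xi_v|$ at the level $s(1+d_v)$ gives

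$$\omega(E)\le sk+\sqrt k\,\Big(\sum_vL^{-(1+d_v)^2}\Big)^{1/2}\le Ck\sqrt{\ln L}.$$

*Step 2: rounding.* By (2.2), $y$ is the sum of five parts: its restriction to the roots, its restriction to $\mathcal B$, the move terms, the light terms, and the shift $\delta\sum_{u\text{ plain}}y_u\mathbf e_{u^*}$. Each of the first four parts has $*$-norm at most $Ck$, for the following reasons.

- The occupied roots contribute at most $k$. An unoccupied root has $|y_v|\le\psi(Z_v)+y_v^2$, so (2.3) applies.
- On $\mathcal B$, use the Cauchy–Schwarz inequality and (2.1).
- By (2.4), the moves with $|w_u|\le1$ contribute at most $C$ per chain, and any other move contributes at most $Cw_u^2$.
- For light nodes, use $(1+j)|t|\le2e^j|t|^p+t^2$ with $j=|v|$, and Lemma 2.3.

The shift has $*$-norm at most $2\delta\|y\|_*$, so $\|y\|_*\le Ck$. Its Euclidean norm is at most $\delta\sqrt k$. Since $\delta\le\theta$, the shift lies in $C\theta E$.

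Let $[t]$ denote $t$ rounded towards zero to the grid $\theta\mathbb Z$. Form $q$ from $y$ by dropping the shift and making the replacements

$$y_v\to a_v:=[Z_v]-[X_v]\ \ (v\text{ a root}),\qquad y_v\to b_v:=[y_v]\ \ (v\in\mathcal B),$$

$$w_u\to[w_u],\qquad t_v\to c_v:=[t_v].$$

Note that $|t-[t]|\le\min\{\theta,|t|\}\le e\theta\psi(t)$. By (2.3), the errors from the roots and the light terms have $*$-norm at most $C\theta k$. The same holds on $\mathcal B$ by (2.1). By (2.4), the errors from moves contribute at most $C\theta$ per chain, plus $C\theta w_u^2$ for each move with $|w_u|>1$.

The total rounding error therefore has $*$-norm at most $C\theta k$. Its entries are at most $C\theta$ in size, so its Euclidean norm is at most $C\theta\sqrt k$. Hence $y-q\in C\theta E$.

*Step 3: counting.* The vector $q$ is determined by the following data:

- the grid numbers $a_v$, $b_v$ and $c_v$, where we set $c_v=0$ at non-root nodes that are not light;
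- a sibling of $v$ for each $c_v\ne0$;
- a set $\mathcal M$ of occupied plain nodes with $[w_u]\ne0$, and a child of each.

Since $(1-p)e^j\ge1+j$ for $j\ge1$ and $\theta^p\ge1/e$, Lemma 2.3 gives

$$\sum a_v^2+\sum b_v^2+\sum c_v^2+\sum_{u\in\mathcal M}[w_u]^2\le7k, \tag{2.5}$$

$$\sum_{v\text{ root}}\psi([X_v]+a_v)+\sum_{c_v\ne0}\Big(\psi(c_v)+\frac{|v|}e\Big)\le(1+Cp)k. \tag{2.6}$$

Let $Q$ be the set of all vectors arising from data that satisfy (2.5) and (2.6).

Give any choice of data the weight $\exp(-S_1-\lambda S_2/p)$, where $S_1$ and $S_2$ are the left sides of (2.5) and (2.6). Then $|Q|$ is at most $e^{\lambda k/p+Ck}$ times the total weight of all data. This total factors over the nodes.

From $|t|^p\ge1+p\ln|t|$ we get $e^{-\lambda\psi(t)/p}\le e^{-\lambda/p}|t|^{-\lambda}$ for $0<|t|\le1$. Hence, for every real $r$,

$$\sum_{t\in\theta\mathbb Z\setminus\{0\}}e^{-\lambda\psi(t)/p-(t-r)^2}\le e^{-\lambda/p}\Big(\frac2{\theta(1-\lambda)}+\frac3\theta\Big)\le\frac5L .$$

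The four kinds of factors are now bounded as follows.

- The $a_v$ contribute at most $(1+5/L)^{Lk}\le e^{5k}$.
- The $c_v$ and their siblings contribute at most $\prod_{j\ge1}\big(1+320L^{-1}e^{-\lambda j/(ep)}\big)^{Lk64^j}\le e^{Ck}$.
- The $b_v$ contribute at most $(3/\theta)^{|\mathcal B|}\le e^{Ck}$, by (2.1) and $\theta\ge e^{-1/p}$.
- The moves contribute at most $\prod_{[w_u]\ne0}\big(1+64e^{-[w_u]^2}\big)$. A chain has at most two nodes with $\theta\le|w_u|\le1$. By (2.4), each chain therefore gives a bounded factor, and the product is at most $e^{Ck}$.

This proves the bound on $|Q|$.

*Step 4: the scales.* The pair $(Q,E)$ depends on the scaling only through the numbers $X_v$ at occupied roots and the numbers $w_u$. There are at most $k(J+1)$ of them.

A number of size less than $\theta$ is rounded to zero. If $|X_v|\ge k$, then (2.5) forces $\psi([X_v]+a_v)=1$. If $|w_u|\ge k$, then (2.5) forces $u\notin\mathcal M$. So doubling the scale leaves $(Q,E)$ unchanged unless one of these numbers has size in $[\theta/2,k)$. The number of distinct pairs is thus at most $1+k(J+1)(1+\log_2(2k/\theta))\le k^2$. □

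## 3 Main Results

We first show that the tree measurement matrix needs only slightly more than $k$ rows.

**Theorem 3.1** *There are absolute constants $p_0,C_0>0$ with the following property. Let $0<p\le p_0$, let $k\ge k_0(p)$, let $n\ge k$ be arbitrary, and let $A$ be the tree measurement matrix with*

$$m=\Big\lceil\Big(1+p\ln\tfrac1p+C_0\,p\ln\ln\tfrac1p\Big)k\Big\rceil+1$$

*rows. Then each fixed $k$-sparse $x\in\mathbb R^n$ is, with probability at least $1-C_0/(pk)$, the unique solution of both $(P_0)$ and $(P_p)$ with $b=Ax$. If $x\ge0$, it is then also the unique solution of $(L_0)$ and $(L_p)$.*

**Proof.** We choose $C_0$ large and then $p_0$ small, so that $k+1\le m-1\le2k$. Condition on an assignment as in Lemma 2.2. We use two standard facts; see [12] for the first, and bound the Gaussian density by its maximum for the second.

- If $E=-E$ lies in the ball of radius $\varrho$, then Chevet's inequality and Gaussian concentration give $\sup_{f\in E}\|Gf\|_2\le C(\varrho\sqrt m+\omega(E))+t$, except with probability $e^{-t^2/(2\varrho^2)}$.
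- For fixed $q\ne0$, we have $\Pr\{\|Gq\|_2\le t\sqrt{m-1}\,\|q\|_2\}\le(Ct)^{m-1}$.

By the first fact, except with probability $k^2e^{-k/2}$, we have $\|Gf\|_2\le Ck\sqrt{\ln L}$ on every set $E$ of Proposition 2.4.

Suppose that this holds and that $GWZ=GWX$ for some $Z\ne X$ with $\|Z\|_p\le\|X\|_p$. The corresponding $y$ satisfies $Gy=0$ and $y-q\in C\theta E$ for some $q$ in one of the sets $Q$. Hence $\|q\|_2\ge\sqrt k/4$ and $\|Gq\|_2\le C\theta k\sqrt{\ln L}$. By the second fact, such a $q$ exists with probability at most

$$k^2\,e^{\lambda k/p+Ck}\,\big(C\theta\sqrt{\ln L}\big)^{m-1}. \tag{3.1}$$

Put $\ell=\ln(1/p)$. Then $\lambda\ell\ge\ell-1$, and

$$-\ln\big(C\theta\sqrt{\ln L}\big)\ge\frac\lambda p-\ell-\frac32\ln\ell-C .$$

Multiplying by $(m-1)/k\ge1+p\ell+C_0p\ln\ell$ gives at least $\lambda/p+(\lambda C_0-\frac32)\ln\ell-C$ when $p$ is small. For large $C_0$, the quantity (3.1) is therefore at most $k^2e^{-k}$. Outside these exceptional events, no such $Z$ exists.

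Now let $Az=Ax$ and $\|z\|_p\le\|x\|_p$, and put $Z=\Pi z$. Subadditivity gives

$$\|Z\|_p\le\|z\|_p\le\|x\|_p=\|X\|_p .$$

So $Z=X$, and equality holds throughout. Since $p<1$, each leaf receives at most one nonzero entry of $z$. Thus $z$ lies in a finite set determined by $x$ and $\Pi$. Almost surely the last row $g^\top$ separates $x$ from every other member of this set, and then $z=x$.

For $(P_0)$, observe that $GW$ is almost surely injective on each of the finitely many subspaces spanned by $X$ and $k$ coordinate vectors. Hence $Az=Ax$ and $\|z\|_0\le\|x\|_0$ imply $\Pi z=X$. As $\|X\|_0=\|x\|_0$, the vector $z$ lies in the same finite set, and again $z=x$.

Finally, if $x\ge0$, the constraint $z\ge0$ only removes competitors. □

**Remark 3.2** The signal is fixed before $A$ is drawn. This cannot be avoided for signed signals, because when $n\ge2k$ no matrix with fewer than $2k$ rows is injective on all $k$-sparse vectors. Many columns of $A$ are nearly equal outside the last row, and we claim no stability for approximately sparse signals; compare the lower bound of [3]. Nor do we claim an efficient algorithm for finding the minimizer.

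We now turn to lower bounds for arbitrary matrices. Fix any $p\in(0,1)$, a small $\eta>0$, and an integer $M$ that is large in terms of $p$ and $\eta$. Let $A$ have $Mk$ columns and $m\le2k$ rows. Below, $C_p$ and $c_p$ depend only on $p$. The constants in $O(\cdot)$ depend on $p$ and $\eta$, but not on $M$ or $A$. We often use Hölder's inequality in the form

$$\|z\|_p^p\le\|z\|_0^{1-p}\,\|z\|_1^p. \tag{3.2}$$

The *signed case* $(P_p)$ and the *nonnegative case* $(L_p)$ are treated together. A vector $u$ is *optimal* if it solves the problem in question with $b=Au$, not necessarily uniquely. Let $\mathcal U$ consist of the vectors with exactly $k$ nonzero entries, all in $[1,1+\eta]$. Let $\mu$ be the distribution on $\mathcal U$ with uniform support and independent uniform values, and let $\mathcal U^*$ be the set of optimal members of $\mathcal U$. Define $\tau$ by

$$3\tau^p=\frac{(2-2^p)\eta^2}{4M}. \tag{3.3}$$

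**Definition 3.3** *A subset of $\mathcal U^*$ is a cell if, for any two members $u,u'$, we have $\big|\|u\|_p^p-\|u'\|_p^p\big|\le1$ and there is a vector $f$ with*

$$Af=A(u-u'),\qquad\|f\|_p^p\le3\tau^pk .$$

*In the nonnegative case we also require $f\ge-\tau u'$.*

**Lemma 3.4** *The set $\mathcal U^*$ is a union of at most $e^{O(k)}\tau^{-m}M^{s}$ cells, where $s=0$ in the signed case and $s=\frac32m-k+C_p\eta k$ in the nonnegative case.*

**Proof.** We may assume that $A$ has full row rank. The condition on $\|u\|_p^p$ costs a factor of at most $k+1$, so we ignore it.

In the signed case, let $K=\{Az:\|z\|_1\le k\}$. All the points $Au$ lie in $2K$. By the usual volume bound, $2K$ splits into at most $(9/\tau)^m$ sets whose differences lie in $\tau K$. Each point of $\tau K$ equals $Af$ for a basic solution $f$ with $\|f\|_1\le\tau k$ and $\|f\|_0\le m$. Now apply (3.2).

In the nonnegative case we first find a small family of column sets on which corrections of either sign can be made.

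*A second representation of $Au$.* Choose a generic $c\in[1,1+\eta/2]^{Mk}$. Each vertex of $\{\pi:A^\top\pi\le c\}$ has a set $B$ of exactly $m$ tight constraints. By McMullen's upper bound theorem [10], a pointed polyhedron in $\mathbb R^m$ given by $N$ inequalities has at most $2\binom{N+1}{\lfloor m/2\rfloor}$ vertices. So there are at most $e^{O(k)}M^{m/2}$ such sets $B$.

Let $u\in\mathcal U^*$ have support $S$, and let $y$ minimize $c^\top y$ subject to $Ay=Au$, $y\ge0$. By complementary slackness, $y$ is supported in one of the sets $B$. Moreover $\|y\|_1\le(1+2\eta)k$. Put $\zeta=\eta^{1/p}$, $T=1/\eta$ and $B_1=\{j:y_j\ge\zeta\}$. The space

$$\mathcal N=\{(g,h)\in\mathbb R^S\times\mathbb R^{B_1}:\ A_Sg+A_{B_1}h=0\}$$

has dimension at least $k+|B_1|-m$. Define $\sigma>0$ by $2\sigma^2T^2=\eta\zeta^2$. Diagonalizing the quadratic form $\|g\|_2^2-\sigma^2\|h\|_2^2$ gives $\mathcal N=\mathcal N_1\oplus\mathcal N_2$, where $\|g\|_2\le\sigma\|h\|_2$ on $\mathcal N_1$ and $\|g\|_2\ge\sigma\|h\|_2$ on $\mathcal N_2$.

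*The space $\mathcal N_1$ is small.* Consider the polytope of all $(g,h)\in\mathcal N_1$ with

$$\zeta u+g\ge0,\qquad v:=(1-\zeta)y_{B_1}+h\ge0,\qquad\|h\|_\infty\le T.$$

It contains $0$. Take a vertex that minimizes $\sum h_j$, so that $\|v\|_1\le\|y\|_1$. At least $\dim\mathcal N_1$ coordinates of this vertex are at a bound.

Since $\|g\|_2^2\le\eta\zeta^2k$, at most $\eta k$ of them belong to $g$. If $h_j=T$ then $v_j\ge T$, and if $h_j=-T$ then $y_j\ge T$, so at most $4\eta k$ coordinates have $|h_j|=T$. Consequently

$$\|v\|_0\le|B_1|-\dim\mathcal N_1+5\eta k .$$

The vector $v+(\zeta u+g)+(1-\zeta)y_{B\setminus B_1}$ is feasible for $b=Au$. We have $\|\zeta u+g\|_1\le3\zeta k$, so by (3.2) the last two summands contribute at most $3\eta k+2\eta k$ to its $p$-th power sum. The optimality of $u$ now gives

$$k\le\|u\|_p^p\le\|v\|_0^{1-p}\big((1+2\eta)k\big)^p+5\eta k .$$

Thus $\|v\|_0\ge(1-C_p\eta)k$. It follows that $\dim\mathcal N_2\ge2k-m-C_p\eta k$.

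*Few columns of $S$ are needed.* Consider the polytope of all $(g,h)\in\mathcal N_2$ with $0\le u+g\le T$, and take a vertex that minimizes $\sum g_i$. At least $\dim\mathcal N_2$ coordinates of $u+g$ on $S$ are at a bound, and at most $2\eta k$ of them equal $T$. So $I=\operatorname{supp}(u+g)\subseteq S$ satisfies

$$|I|\le m-k+C_p\eta k .$$

The vector $\alpha=u+g+h$ is supported on $I\cup B_1$ and satisfies $A\alpha=Au$. Since $\|h\|_2\le T\sqrt k/\sigma$, we have $\|\alpha\|_1=O(k)$. Passing to a basic solution of no larger $l_1$ norm, we may assume that its support $D\subseteq I\cup B_1$ has at most $m$ elements.

*The cells.* Put $\tau'=\zeta\tau/6$. Group the vectors $u$ according to $(B,B_1,I,D)$ and the grid cube of side $\tau'$ in $\mathbb R^D$ that contains $\alpha$. Since $\sum_{j\le r}\binom{Mk}j\le e^kM^r$, there are at most $e^{O(k)}M^s$ quadruples. For each of them, comparing volumes with an $l_1$ ball of radius $O(k)$ shows that at most $e^{O(k)}\tau^{-m}$ cubes occur.

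Let $u,u'$ lie in the same group, let $y',\alpha'$ be the vectors belonging to $u'$, and set

$$f=\alpha-\alpha'+\frac{\tau'}\zeta\,(y'-u').$$

Then $Af=A(u-u')$, $\|f\|_0\le3k$ and $\|f\|_1\le\tau k$. As $y'\ge\zeta$ on $B_1$ and $u'\ge1$ on $I$, we also have $f\ge-\tau u'$. By (3.2), each group is a cell. □

Given $u\in\mathcal U$, let $U$ be a uniformly random set of $\lfloor\eta k\rfloor$ indices outside $\operatorname{supp}u$, with indicator vector $\mathbf 1_U$. Fix $\gamma>0$, and call $u$ *good* if $u+\mathbf 1_U$ is optimal with probability at least $\gamma$. A good $u$ is itself optimal, because a better vector $z$ for $u$ would give the better vector $z+\mathbf 1_U$ for $u+\mathbf 1_U$.

**Lemma 3.5** *If $k$ is large in terms of $p,\eta,M,\gamma$, then a cell containing a good vector has outer $\mu$-measure at most $e^{O(k)}M^{-(1-\eta)k}\tau^{(1-3\eta)k}$.*

**Proof.** *Supports.* Let $u$ be good and let $u'$ lie in the same cell. Suppose that $|\operatorname{supp}u'\setminus\operatorname{supp}u|\ge\eta k$. By Chebyshev's inequality for the hypergeometric distribution, $|U\cap\operatorname{supp}u'|\ge\eta^2k/(2M)$ with probability greater than $1-\gamma$.

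The vector $z=u'+f+\mathbf 1_U$ is feasible for $b=A(u+\mathbf 1_U)$. For $a\ge1$ we have $a^p+1-(a+1)^p\ge2-2^p$. On the above event, (3.3) therefore gives

$$\|z\|_p^p\le\|u\|_p^p+1+|U|-(2-2^p)\frac{\eta^2k}{2M}+3\tau^pk<\|u+\mathbf 1_U\|_p^p .$$

This contradicts the goodness of $u$. Hence the cell involves at most $e^{O(k)}M^{\eta k}$ of the $\binom{Mk}k\ge M^k$ possible supports.

*Values.* Fix a support $S$ and put $R=\lceil6^{1/\eta}\rceil$. Let $u,u'$ be any members of the cell with support $S$. Put $h=u-u'$, and suppose that $\|h\|_\infty\le\rho$, where $\rho\ge\tau^{1-\eta}$. We claim that $|h_i|>\rho/R$ for at most $\eta k$ indices.

Let $f$ and $f'$ be the vectors of Definition 3.3 for $(u,u')$ and $(u',u)$. Put

$$z^-=u+\frac{f-h}{4\rho},\qquad z^+=u+\frac{f'+h}{4\rho}.$$

Both have image $Au$. In the nonnegative case both are nonnegative, since $f,f'\ge-2\tau$ on $S$ and $f,f'\ge0$ off $S$. Subadditivity and the strong concavity of $t^p$ on $[\frac12,3]$ give

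$$2\|u\|_p^p\le\|z^-\|_p^p+\|z^+\|_p^p\le2\|u\|_p^p-c_p\rho^{-2}\|h\|_2^2+6\tau^{\eta p}k .$$

If the claim failed, we would get $c_p\eta/R^2\le6\tau^{\eta p}$, which is false for large $M$.

Now subdivide $[1,2)^S$ repeatedly into $R^k$ equal subcubes. By the claim, within a cube of side at least $\tau^{1-\eta}$ the cell meets at most $2^k3^kR^{\eta k}\le R^{2\eta k}$ subcubes. Let $j$ be the largest integer with $R^{-j}\ge\tau^{1-\eta}$. The members with support $S$ then lie in a set of volume at most

$$R^{-j(1-2\eta)k}\le R^k\tau^{(1-3\eta)k}.$$

The values have density $\eta^{-k}$, and the lemma follows. □

**Theorem 3.6** *Fix $p\in(0,1)$ and $\varepsilon>0$. There is a constant $M$ with the following property. For $n\ge Mk$ there is a distribution on $k$-sparse vectors $x\in\mathbb R^n$ with nonzero entries in $[1,2]$ such that, as $k\to\infty$ and uniformly over all $A\in\mathbb R^{m\times n}$,*

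- *(i) if $m\le(1+p-\varepsilon)k$, then $x$ solves $(P_p)$ with $b=Ax$ with probability $o(1)$;*
- *(ii) if $m\le\big(1+\frac p{2+3p}-\varepsilon\big)k$, then $x$ solves $(L_p)$ with $b=Ax$ with probability $o(1)$.*

*In particular, for any random matrix with so few rows, some fixed nonnegative $k$-sparse signal is recovered with probability $o(1)$.*

**Proof.** For small $\eta$, it suffices to prove the assertion for signals of sparsity $k+\lfloor\eta k\rfloor$, with $\varepsilon/2$ in place of $\varepsilon$. Take $x=u+\mathbf 1_U$ on the first $Mk$ coordinates, where $u$ has law $\mu$. If $x$ is optimal for $A$, then it is optimal for the submatrix formed by these columns. This happens with probability at most $\gamma+\mu\{u\text{ is good}\}$.

By (3.3), $\tau$ is a constant multiple of $M^{-1/p}$. Lemmas 3.4 and 3.5 thus give

$$\mu\{u\text{ is good}\}\le e^{O(k)}M^{\kappa},\qquad \kappa=\frac{m-(1-3\eta)k}p+s-(1-\eta)k .$$

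Up to an error $C_p\eta k$, the exponent $\kappa$ equals

$$\frac{m-(1+p)k}p\ \text{ in case (i)},\qquad \frac{(2+3p)m-(2+4p)k}{2p}\ \text{ in case (ii)}.$$

Choose $\eta$ so small that $\kappa\le-\varepsilon k/4$. Then choose $M$, independently of $\gamma$, so large that the bound is at most $e^{-k}$. Since $\gamma>0$ is arbitrary, (i) and (ii) follow. The last assertion follows by averaging over the random matrix. □

**Remark 3.7** The linear program $(L_1)$ cannot go substantially below $2k$, even for most signals. Whether a nonnegative vector is its unique solution depends only on the support, and this property survives a small perturbation of the objective. Such a support therefore lies in one of the sets $B$ in the proof of Lemma 3.4, when $c$ is close enough to the all-ones vector. So at most $e^{O(k)}M^{m/2}$ of the $\binom{Mk}{k}\ge M^k$ supports are recovered. This is a vanishing fraction if $m\le(2-\varepsilon)k$ and $M$ is large.

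## 4 An Application

Suppose that a system can afford $(1+\varepsilon)k$ measurements and must fix its exponent $p$ in advance. The equivalence theorems of [7, 11] give an exponent that depends on the instance. Our results give one that depends on $\varepsilon$ alone.

Call $p\in(0,1)$ *admissible* if, for all large $k$ and all $n$, some random matrix with at most $(1+\varepsilon)k$ rows makes each fixed nonnegative $k$-sparse signal the unique solution of $(L_0)$ and $(L_p)$ with probability at least $\frac12$. Let $p_+(\varepsilon)$ be the supremum of the admissible exponents. Define $p_\pm(\varepsilon)$ in the same way for signed signals and the problems $(P_0)$ and $(P_p)$.

**Corollary 4.1** *As $\varepsilon\to0$,*

$$(1-o(1))\frac{\varepsilon}{\ln(1/\varepsilon)}\le p_\pm(\varepsilon)\le\varepsilon,\qquad\quad (1-o(1))\frac{\varepsilon}{\ln(1/\varepsilon)}\le p_+(\varepsilon)\le\frac{2\varepsilon}{1-3\varepsilon}.$$

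**Proof.** Fix $\beta\in(0,1)$. For small $\varepsilon$, the exponent $p=\beta\varepsilon/\ln(1/\varepsilon)$ satisfies $p\ln\frac1p+C_0p\ln\ln\frac1p<\varepsilon$, so Theorem 3.1 gives both lower bounds. By Theorem 3.6, an admissible exponent satisfies $p\le\varepsilon$ in the signed case and $p/(2+3p)\le\varepsilon$ in the nonnegative case. □

Thus the sample number $k$ proposed in [9] can be approached for signals of unknown support, within any factor $1+\varepsilon$ and with an exponent independent of the dimension. No fixed positive exponent allows $(1+o(1))k$ rows in all dimensions. We have not determined whether the logarithmic factor between the two bounds can be removed.

## References

[1] Baron, D., Duarte, M. F., Wakin, M. B., Sarvotham, S. and Baraniuk, R. G.: Distributed compressive sensing. arXiv:0901.3403 (2009).

[2] Chartrand, R. and Staneva, V.: Restricted isometry properties and nonconvex compressive sensing. Inverse Problems **24**, 035020 (2008).

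[3] Do Ba, K., Indyk, P., Price, E. and Woodruff, D.: Lower bounds for sparse recovery. Proc. ACM-SIAM Symp. Discrete Algorithms (2010).

[4] Donoho, D. L., Javanmard, A. and Montanari, A.: Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. IEEE Trans. Inf. Theory **59**, 7434-7464 (2013).

[5] Donoho, D. L. and Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. **102**, 9446-9451 (2005).

[6] Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T.: The Gelfand widths of $l_p$-balls for $0<p\le1$. J. Complexity **26**, 629-640 (2010).

[7] Fung, G. and Mangasarian, O.: Equivalence of minimal $l_0$- and $l_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. J. Optim. Theory Appl. **151**, 1-10 (2011).

[8] Indyk, P. and Price, E.: K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. Proc. ACM Symp. Theory of Computing (2011).

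[9] Luo, Z., Qin, L., Kong, L. and Xiu, N.: The nonnegative $l_0$ norm minimization under generalized $Z$-matrix measurement. Preprint, Beijing Jiaotong University (2012).

[10] McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179-184 (1970).

[11] Peng, J., Yue, S. and Li, H.: NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. IEEE Trans. Inf. Theory **61**, 4028-4033 (2015).

[12] Vershynin, R.: High-Dimensional Probability. Cambridge University Press, 2018.

[13] Wang, M., Xu, W. and Tang, A.: A unique "nonnegative" solution to an underdetermined system: from vectors to matrices. IEEE Trans. Signal Processing **59**, 1007-1016 (2011).

[14] Wang, M., Xu, W. and Tang, A.: On the performance of sparse recovery via $l_p$-minimization ($0\le p\le1$). arXiv:1011.5936 (2010).

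[15] Zarucha, H. B. and Jung, P.: Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503 (2024).
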